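# Asymptotic normality of extreme conditional quantile estimators: a short proof and a correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gardes, Guillou and Roman (2020) state that weighted local estimators of an extreme conditional quantile are asymptotically Gaussian under a tail first order condition and assumptions on the level, the weights and the bias. A smooth counterexample shows that this statement is false as it appears in the HAL version of their paper. We prove that, under their assumptions, the conclusion holds if and only if the conditional quantile function satisfies an explicit local linearity condition. This condition is automatic if the conditional density is monotone near the right endpoint. The proof consists of one estimate for a conditional characteristic function, followed by a monotone inversion.

**Keywords:** Extreme quantile, weighted estimator, asymptotic normality, counterexample.

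## 1 Introduction

Let $Y$ be a real response observed with a covariate $X\in\mathbb R^p$, and let $S(y|x):=\mathbb P(Y>y|X=x)$. The upper tail of $Y$ at a point $x_0$ is described by the quantiles $Q(\alpha|x_0):=\inf\{y;\ S(y|x_0)\le\alpha\}$ with $\alpha$ small. From independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of $(X,Y)$, and for a level $\alpha_n\to0$, one forms the estimators

$$\widehat S_n(y):=\sum_{j=1}^n W_{n,j}\,\mathbb I_{\{Y_j>y\}},\qquad \widehat Q_n:=\inf\{y;\ \widehat S_n(y)\le\alpha_n\},\tag{1}$$

where the weights $W_{n,j}$ depend on the covariates. Since $x_0$ is fixed, we write $S$ and $Q$ for $S(\cdot|x_0)$ and $Q(\cdot|x_0)$.

The main result of Gardes, Guillou and Roman (2020), hereafter GGR, is their Theorem 2. It asserts that $\widehat Q_n$ is asymptotically Gaussian for general weights when $S$ satisfies their *Tail First Order* condition. All our references are to version hal-01818521v1, which we have not compared with the journal text.

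Our purpose is to simplify the proof of this theorem. **The theorem cannot be proved as printed, because it is false.** We give an example that satisfies all its assumptions and in which the limit is $Z+\frac12\sin Z$, with $Z$ standard Gaussian. We prove instead a necessary and sufficient condition for its conclusion, under its own assumptions. The short proof therefore covers every case in which that conclusion is true. Theorem 1 of GGR, which concerns $\widehat S_n$, is correct and is recovered in full.

Several of the ideas are classical. For equal weights, the reduction of a limit theorem for an order statistic to a deterministic condition goes back to Smirnov (1949), Chibisov (1964) and Balkema and de Haan (1978), where non-Gaussian limits also appear. Our criterion is a weighted conditional version of this reduction. Gaussian limits for intermediate order statistics are usually obtained under a von Mises or a second order condition, see de Haan and Ferreira (2006, Chapter 2). In the conditional setting, Daouia et al. (2013) treat kernel weights under a von Mises condition, so our example does not affect their result. Gardes (2020) builds confidence intervals from a Beta approximation for nearest neighbor order statistics. Conditioning on the covariates is already used by GGR, and the comparison of characteristic functions below is the method of accompanying laws of Gnedenko and Kolmogorov (1954).

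Section 2 explains where the simplification comes from. The tail conditions are discussed in Section 3, the limit theorems are stated in Section 4, and the counterexample is given in Section 5. Section 6 contains the proofs.

## 2 Description of the method

With the convention $\inf\emptyset=+\infty$, monotonicity and right-continuity give, for all real $y$ and $\beta$,

$$Q(\beta)\le y\iff S(y)\le\beta,\qquad\quad \widehat Q_n\le y\iff\widehat S_n(y)\le\alpha_n.\tag{2}$$

**The survival function** – GGR couple the data with an auxiliary sample drawn from $S$. They prove a Lindeberg-type theorem with random weights for that sample and then bound the coupling error (their Lemma 1 and Propositions 7 and 8). These steps can be dropped. Given the covariates, $\widehat S_n(y)$ is a weighted sum of independent Bernoulli variables, so its characteristic function is an explicit product. Comparing its factors with Poisson factors of a common parameter handles the bias and the fluctuation together. The only probabilistic limit theorem needed is Lévy's continuity theorem.

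**The quantile** – GGR apply (2) at a perturbation of $Q(\alpha_n)$, and then need the tail condition to locate the corresponding level. We perturb the level instead. For $\beta_n=\alpha_n-z/v_n$ with $v_n>0$, (2) gives the exact identity

$$\big\{\widehat Q_n\le Q(\beta_n)\big\}=\big\{v_n\big[\widehat S_n(Q(\beta_n))-\beta_n\big]\le z\big\}.\tag{3}$$

The bias assumption of GGR is formulated precisely at the points $Q(\beta)$. The probability of (3) can thus be evaluated without any tail condition, and only the deterministic sequence $Q(\beta_n)$ remains to be studied.

## 3 The Tail First Order condition at small scale

In this section $S$ is continuous, as in GGR, where densities are assumed. Its right endpoint is denoted by $y^*$. The Tail First Order condition reads as follows.

**(H)** There are open intervals $I$ and $J$ containing $0$, a continuous decreasing bijection $\phi:J\to I$ with $\phi(t)/t\to-1$ as $t\to0$, and positive functions $d$ and $\Psi$ such that

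$$\lim_{y\uparrow y^*}\Psi(y)\left(\frac{S[y+ud(y)]}{S(y)}-1\right)=\phi^{-1}(u),\qquad u\in I.$$

Following GGR, put $a(\alpha^{-1}):=d(Q(\alpha))$ and $g(\alpha):=\alpha/\Psi(Q(\alpha))$. Define

$$F_\alpha(t):=\frac{Q[\alpha+tg(\alpha)]-Q(\alpha)}{a(\alpha^{-1})},\qquad G_\alpha(u):=\frac{S[Q(\alpha)+ua(\alpha^{-1})]-\alpha}{g(\alpha)}.$$

Since $S(Q(\alpha))=\alpha$, condition **(H)** gives $G_\alpha(u)\to\phi^{-1}(u)$ as $\alpha\to0$, for each fixed $u\in I$. The estimator, however, involves these functions at arguments tending to zero. For positive sequences $\alpha_n\to0$ and $t_n\to0$, the relevant property is the following local linearity.

**(L)** For all $z\in\mathbb R$, $\ F_{\alpha_n}(-zt_n)/t_n\to z$.

**Proposition 1** *Let $S$ be continuous and satisfy **(H)**, and fix $\delta>0$ with $[-2\delta,2\delta]\subset J$. Then $\eta(\alpha):=\sup_{|t|\le\delta}|F_\alpha(t)-\phi(t)|\to0$ as $\alpha\to0$. Moreover, for positive sequences $\alpha_n\to0$ and $t_n\to0$, each of the following conditions implies **(L)**:*

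1. *$G_\alpha(u)/u\to-1$ as $(u,\alpha)\to(0,0)$ with $u\ne0$.*
2. *$Q$ is convex or concave on some interval $(0,\alpha_0)$.*
3. *$Q$ is differentiable on some interval $(0,\alpha_0)$, $a(\alpha^{-1})\sim-g(\alpha)Q'(\alpha)$ as $\alpha\to0$, and $Q'[\alpha+tg(\alpha)]/Q'(\alpha)\to1$ as $(t,\alpha)\to(0,0)$.*
4. *$\eta(\alpha_n)=o(t_n)$.*

**Remarks** – 1) Condition 1 is the property actually used in the proof of GGR, in their equations (35) and (36). Statement 2 of their Proposition 1 derives it from the locally uniform convergence of $G_\alpha$. This is the faulty step: an error that is uniformly $o(1)$ need not stay small after division by $u\to0$.

2) Condition 2 holds if $S$ has a density that is monotone near $y^*$. Indeed, $S$ is then convex or concave near $y^*$, and so is its decreasing inverse. This covers the log-Pareto and log-Weibull laws, as well as the four simulation models of GGR.

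3) Condition 3 is of von Mises type. Condition 4 requires no smoothness, and shows that **(H)** suffices when $t_n$ tends to zero slowly enough.

## 4 Asymptotic distribution of the estimators

### 4.1 The class of estimators

The weights in (1) are nonnegative measurable functions of $\mathbb X:=(X_1,\dots,X_n)$ with sum $1$. Let $n_{x_0}:=(\sum_jW_{n,j}^2)^{-1}$. The assumptions on the level, the weights and the bias are gathered in one condition.

**(W)** The non-random sequences $\alpha_n\in(0,1)$ and $m_n>0$ satisfy $\alpha_n\to0$ and $\alpha_nm_n\to\infty$. With $v_n:=(m_n/\alpha_n)^{1/2}$, one has $n_{x_0}/m_n\xrightarrow{\mathbb P}1$, $\ v_n\max_jW_{n,j}\xrightarrow{\mathbb P}0$ and, for some $\xi\in(0,1)$,

$$B_n:=(\alpha_nm_n)^{1/2}\sup_{|\beta/\alpha_n-1|\le\xi}\ \sum_{j=1}^nW_{n,j}\left|\frac{S[Q(\beta)|X_j]}{\beta}-1\right|\xrightarrow{\mathbb P}0.$$

Theorem 2 of GGR assumes **(H)**, $v_ng(\alpha_n)\to\infty$ and **(W)**, with the convergences of $n_{x_0}/m_n$ and $v_n\max_jW_{n,j}$ holding almost surely. Its conclusion, with the ratio multiplied out, is

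$$\frac{v_ng(\alpha_n)}{a(\alpha_n^{-1})}\big(\widehat Q_n-Q(\alpha_n)\big)\xrightarrow{d}\mathcal N(0,1).\tag{4}$$

### 4.2 Main results

We begin with the survival function.

**Theorem 1** *Let $y_n\in\mathbb R$, $\beta_n>0$ and $v_n>0$ be non-random sequences with $\beta_n\to0$. Assume that, in probability,*

$$V_n:=\frac{\beta_nv_n^2}{n_{x_0}}\to1,\qquad\varepsilon_n:=v_n\max_jW_{n,j}\to0,\qquad\Delta_n:=v_n\sum_{j=1}^nW_{n,j}\,|S(y_n|X_j)-\beta_n|\to0.$$

*Then $v_n(\widehat S_n(y_n)-\beta_n)\xrightarrow{d}\mathcal N(0,1)$.*

The choice $\beta_n=S(y_n)$ and $v_n^2=m_n/\beta_n$ gives Theorem 1 of GGR, with its almost sure assumptions weakened to convergence in probability.

The next result requires neither a tail condition nor the continuity of $S$. Throughout, $Z$ is a standard Gaussian variable with distribution function $\Phi$.

**Theorem 2** *Assume **(W)**. Let $c_n>0$ be non-random and let $h$ be a continuous increasing bijection of $\mathbb R$. Then $c_n(\widehat Q_n-Q(\alpha_n))\xrightarrow{d}h(Z)$ if and only if*

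$$h_n(z):=c_n\big[Q(\alpha_n-z/v_n)-Q(\alpha_n)\big]\to h(z)\quad\text{for all }z\in\mathbb R.$$

Taking for $h$ the identity yields the corrected form of the theorem of GGR.

**Corollary 1** *Let $S$ be continuous. Assume **(H)**, **(W)** and $v_ng(\alpha_n)\to\infty$. Then (4) holds if and only if **(L)** holds with $t_n=1/[v_ng(\alpha_n)]$. In particular, (4) holds under any one of the four conditions of Proposition 1.*

## 5 A counterexample

It remains to see that **(L)** does not follow from the other assumptions. Consider the following perturbation of the exponential quantile function:

$$Q(\alpha):=\log(1/\alpha)+\frac\alpha2\sin(1/\alpha),\qquad\alpha\in(0,1).\tag{5}$$

Let $X$ be uniform on $[-1,1]$ and $x_0=0$. Let $Y:=Q(U)$, where $U$ is uniform on $(0,1)$ and independent of $X$. For any integers $k_n\le n$ with $k_n\to\infty$, give weight $1/k_n$ to each of the $k_n$ nearest neighbors of $x_0$, and set

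$$m_n:=k_n,\qquad\alpha_n^{-1}:=2\pi\big\lceil k_n^{1/3}/(2\pi)\big\rceil.$$

**Proposition 2** *In this model $(X,Y)$ has a density, and all the assumptions of Theorem 2 of GGR hold with $a\equiv1$ and $g(\alpha)=\alpha$. Nevertheless, the left-hand side of (4) converges in distribution to $Z+\frac12\sin Z$. Furthermore, there are no non-random $b_n\in\mathbb R$ and $c_n>0$ such that $c_n(\widehat Q_n-b_n)\xrightarrow{d}\mathcal N(0,1)$.*

Another choice of auxiliary functions therefore cannot restore (4). Because the weights are uniform nearest neighbor weights, the example also contradicts Corollary 2 of GGR.

## 6 Proofs

Theorems 1 and 2, and the equivalence in Corollary 1, do not depend on Section 6.1.

### 6.1 Proof of Proposition 1

By (2), for all real $t$ and $u$,

$$F_\alpha(t)\le u\iff G_\alpha(u)\le t.\tag{6}$$

Let $t\in J$ and take $u_1<\phi(t)<u_2$ in $I$. For small $\alpha$, **(H)** gives $G_\alpha(u_2)<t<G_\alpha(u_1)$, whence $u_1<F_\alpha(t)\le u_2$. Thus $F_\alpha\to\phi$ pointwise on $J$. The $F_\alpha$ are monotone and $\phi$ is continuous, so the convergence is uniform on compact sets and $\eta(\alpha)\to0$.

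Since $Q=+\infty$ on $(-\infty,0)$, the finiteness of $F_\alpha(-2\delta)$ forces $2\delta g(\alpha)\le\alpha$. Hence, for small $\alpha$,

$$\alpha+tg(\alpha)\in[\alpha/2,3\alpha/2]\quad\text{whenever }|t|\le\delta.\tag{7}$$

We now treat the four conditions, noting that $F_\alpha(0)=G_\alpha(0)=0$.

1. For every real $u$, $G_{\alpha_n}(ut_n)/t_n\to-u$. If $u_1<z<u_2$, then eventually $G_{\alpha_n}(u_2t_n)<-zt_n<G_{\alpha_n}(u_1t_n)$. By (6), $u_1<F_{\alpha_n}(-zt_n)/t_n\le u_2$, which proves **(L)**.

2. We use the chord argument familiar from the monotone density theorem. By (7), $F_\alpha$ is convex or concave on $[-\delta,\delta]$ for small $\alpha$. For $0<|t|\le\rho\le\delta$, the slope $F_\alpha(t)/t$ therefore lies between $F_\alpha(\rho)/\rho$ and $F_\alpha(-\rho)/(-\rho)$. Letting $\alpha\to0$ and then $\rho\to0$ sends both bounds to $-1$. So $F_\alpha(t)/t\to-1$ as $(t,\alpha)\to(0,0)$, which implies **(L)**.

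3. By (7) and the mean value theorem, $F_\alpha(t)/t=g(\alpha)Q'[\alpha+sg(\alpha)]/a(\alpha^{-1})$ for some $s$ between $0$ and $t$. This again tends to $-1$ as $(t,\alpha)\to(0,0)$.

4. For large $n$, $|F_{\alpha_n}(-zt_n)-\phi(-zt_n)|\le\eta(\alpha_n)=o(t_n)$, while $\phi(-zt_n)/t_n\to z$. ∎

### 6.2 Proof of Theorem 1

We use two elementary inequalities. By telescoping, $|\prod a_j-\prod b_j|\le\sum|a_j-b_j|$ for complex numbers of modulus at most $1$. By Taylor's formula, $|e^w-\sum_{r<k}w^r/r!|\le|w|^k/k!$ when $\operatorname{Re}w\le0$.

Fix $t\in\mathbb R$ and put $p_j:=S(y_n|X_j)$, $\theta_j:=tv_nW_{n,j}$ and $w_j:=e^{i\theta_j}-1$. Then

$$\operatorname{Re}w_j\le0,\qquad|w_j|\le|\theta_j|\le|t|\varepsilon_n,\qquad\sum_j\theta_j=tv_n,\qquad\beta_n\sum_j\theta_j^2=t^2V_n.$$

Given $\mathbb X$, the indicators in $\widehat S_n(y_n)$ are independent Bernoulli variables with parameters $p_j$, so

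$$\chi_n:=\mathbb E\Big[e^{itv_n(\widehat S_n(y_n)-\beta_n)}\,\Big|\,\mathbb X\Big]=e^{-itv_n\beta_n}\prod_{j=1}^n(1+p_jw_j).$$

Replacing each factor $1+p_jw_j$ by $e^{\beta_nw_j}$ turns the right-hand side into $e^{A_n}$, where $A_n:=\beta_n\sum_j(e^{i\theta_j}-1-i\theta_j)$. All these factors have modulus at most $1$. The two inequalities thus give

$$|\chi_n-e^{A_n}|\le\sum_j\Big(|p_j-\beta_n|\,|\theta_j|+\tfrac12\beta_n^2\theta_j^2\Big)=|t|\Delta_n+\tfrac12t^2\beta_nV_n,$$

$$\big|A_n+\tfrac12t^2V_n\big|\le\tfrac16\beta_n\sum_j|\theta_j|^3\le\tfrac16|t|^3\varepsilon_nV_n.$$

Hence $\chi_n\to e^{-t^2/2}$ in probability. As $|\chi_n|\le1$, it follows that $\mathbb E\chi_n\to e^{-t^2/2}$, and Lévy's continuity theorem gives the result. ∎

### 6.3 Proof of Theorem 2 and Corollary 1

**Proof of Theorem 2** – Fix $z\in\mathbb R$ and let $\beta_n:=\alpha_n-z/v_n$, so that $\beta_n/\alpha_n=1-z(\alpha_nm_n)^{-1/2}\to1$. Theorem 1 applies with $y_n:=Q(\beta_n)$ because, for large $n$,

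$$V_n=\frac{\beta_n}{\alpha_n}\,\frac{m_n}{n_{x_0}}\qquad\text{and}\qquad\Delta_n\le\frac{\beta_n}{\alpha_n}B_n.$$

Let $H_n$ be the distribution function of $c_n(\widehat Q_n-Q(\alpha_n))$. By (3),

$$H_n(h_n(z))=\mathbb P\big[\widehat Q_n\le Q(\beta_n)\big]\to\Phi(z)\quad\text{for all }z\in\mathbb R.\tag{8}$$

Convergence in distribution to $h(Z)$ means that $H_n(h(z))\to\Phi(z)$ for all $z$. Let $\rho>0$.

If $h_n\to h$ pointwise, then eventually $h_n(z-\rho)<h(z)<h_n(z+\rho)$. By (8), all limit points of $H_n(h(z))$ lie in $[\Phi(z-\rho),\Phi(z+\rho)]$. Letting $\rho\to0$ gives $H_n(h(z))\to\Phi(z)$.

Conversely, if $H_n\circ h\to\Phi$ pointwise, then (8) shows that eventually $H_n(h(z-\rho))<H_n(h_n(z))<H_n(h(z+\rho))$. Hence $h(z-\rho)<h_n(z)<h(z+\rho)$, and letting $\rho\to0$ gives $h_n(z)\to h(z)$. ∎

**Proof of Corollary 1** – With $c_n=v_ng(\alpha_n)/a(\alpha_n^{-1})$, one has $h_n(z)=F_{\alpha_n}(-zt_n)/t_n$. The equivalence is Theorem 2 with $h(z)=z$, and the last assertion follows from Proposition 1. ∎

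### 6.4 Proof of Proposition 2

**The assumptions** – Differentiating (5) gives

$$-\alpha Q'(\alpha)=1+\tfrac12\big[\cos(1/\alpha)-\alpha\sin(1/\alpha)\big]\ge1-1/\sqrt2>0.$$

So $Q$ is the quantile function of $Y$, and $Y$ has a smooth positive density on $(\frac12\sin1,\infty)$. By independence, $(X,Y)$ has a density and $S(\cdot|x)=S$ for all $x$.

Putting $\alpha=S(y)$ in (5) gives $|y+\log S(y)|\le S(y)/2$, so $S(y)\sim e^{-y}$ as $y\to\infty$. Thus **(H)** holds with $\Psi\equiv d\equiv1$, $I=\mathbb R$, $J=(-1,\infty)$ and $\phi(t)=-\log(1+t)$. The corresponding auxiliary functions are $a\equiv1$ and $g(\alpha)=\alpha$.

Next, $n_{x_0}=m_n$ and $B_n=0$. Since $m_n\sim\alpha_n^{-3}$, we have $v_n\sim\alpha_n^{-2}$, and therefore

$$\alpha_nm_n\sim\alpha_n^{-2}\to\infty,\qquad v_ng(\alpha_n)\sim\alpha_n^{-1}\to\infty,\qquad v_n\max_jW_{n,j}=v_n/m_n\sim\alpha_n\to0.$$

These quantities are non-random, so the almost sure assumptions of GGR are satisfied.

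**The limit** – The normalizing factor in (4) is $c_n=v_n\alpha_n$. With $\beta_n=\alpha_n-z/v_n$, we have $v_n\alpha_n\beta_n\to1$ and

$$\frac1{\beta_n}-\frac1{\alpha_n}=\frac z{v_n\alpha_n\beta_n}\to z.$$

Because $1/\alpha_n$ is a multiple of $2\pi$,

$$h_n(z)=-v_n\alpha_n\log\Big(1-\frac z{v_n\alpha_n}\Big)+\frac{v_n\alpha_n\beta_n}2\,\sin\Big(\frac1{\beta_n}-\frac1{\alpha_n}\Big)\to z+\frac12\sin z=:h(z).$$

The function $h$ is a continuous increasing bijection of $\mathbb R$, so Theorem 2 gives the limit $h(Z)$.

Finally, $h(Z)$ is not Gaussian, since its inverse distribution function $h\circ\Phi^{-1}$ is not an affine function of $\Phi^{-1}$. By the convergence of types theorem (Billingsley, 1995, Theorem 14.2), two non-degenerate weak limits of one sequence under increasing affine normalizations differ by an affine map. No such normalization of $\widehat Q_n$ can therefore converge to $\mathcal N(0,1)$. ∎
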